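# Transformers Trained by Weight Permutation Approximate Every Transformer of the Same Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation training moves the initial weights of a network without changing their values. It is known to give universal approximation on an interval once the network is made wide enough. The experiments behind the method suggest something stronger: that it competes with free training at the same size. We prove a statement of this kind for Transformers and other residual networks with pre-layer normalization. With high probability, one Gaussian initialization of width $d$ can be rearranged into every network of the same architecture whose neuron vectors are no longer than at initialization, up to an error $\tilde O(d^{-1/3})$ in the operator norm of each weight matrix. No weight is added, discarded or tuned. One scalar gain per matrix removes the length restriction. The construction uses two exact symmetries of layer normalization, and the exponent $1/3$ is optimal for approximation modulo these symmetries. In the same sense, we characterize all initialization laws that work when an arbitrarily small fraction of spare weights is allowed. Every law with a density works, and no law with an atom does.

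## 1. Introduction

Qiu and Suda (2020) proposed that what a network learns is stored mostly in the locations of its weights. In support of this hypothesis they trained image classifiers by permuting the initial weights, and reached accuracies comparable to those of the same architectures trained freely.

Cai, Chen and Qiao (2025) gave the first theoretical guarantee for this method. They proved the universal approximation property (UAP) of permutation-trained shallow ReLU networks on an interval, with weights initialized in pairs $\pm p_i$. They identified the main obstacle, which is that every initial weight has to be placed somewhere. They also asked for a systematic characterization of the initializations that work.

A UAP theorem allows the permuted network to be much larger than a free network of the same accuracy. It therefore leaves open the question raised by the experiments: **at a given size, how much is lost by freezing the weight values?** One might expect a large loss. A rearrangement preserves the histogram of a matrix, whereas a target matrix may be sparse, binary or of low rank.

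We show that for Transformers the loss vanishes as the width grows, because the histogram can be changed without changing the function. The main findings are as follows.

1. A Gaussian initialization can be rearranged into any target of the same size and scale, with error $\tilde O(d^{-1/3})$ per matrix and no free parameter (Theorem 2.1 and Corollary 2.1).
2. The exponent $1/3$ in this result is sharp (Theorem 2.2).
3. With one gain per neuron, a similar result holds for RMS normalization (Theorem 2.3).
4. An elementary condition on histograms is necessary and sufficient for a general initialization law to have the same-size property with an arbitrarily small fraction of spare weights (Theorem 2.4).

### 1.1. The meaning of the same-size property for hardware

Permutation training is motivated by devices whose weights are fixed and whose connections can be changed (Qiu and Suda, 2020; Kosuge et al., 2021). For such a device, the number of weight elements is a basic cost. Theorem 2.1 says that a device with one Gaussian element per model parameter can be wired to run models trained after its manufacture. Theorem 2.4 says that, with a small surplus of elements and a fixed gain, the manufacturing distribution can be any law with a density.

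### 1.2. Related works

The closest work is that of Cai et al. (2025), described above. Zhong et al. (2022) use the replica method to compute the capacity of a single perceptron with a prescribed weight distribution. We know of no earlier theorem showing that permuted deep networks approximate free networks of equal size.

Other ways of programming a frozen random network use a host larger than the target. The pruning theorem of Pensia et al. (2020) doubles the depth and multiplies the width by a logarithmic factor. Liu et al. (2026) simulate a target inside a fixed random Transformer by changing only the embedding. For multi-head targets, their embedding dimension is exponential in the depth. In Theorem 2.1 the host and the target have identical shapes.

Several of our ingredients are known.

- The rotation invariance of the residual stream and the treatment of mean subtraction appear in SliceGPT (Ashkboos et al., 2024a).
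- QuIP (Chee et al., 2023) and QuaRot (Ashkboos et al., 2024b) use random rotations to remove outliers before quantization.
- The near-Gaussianity of randomly rotated vectors is classical (Diaconis and Freedman, 1984, 1987).
- Smoothing followed by a negative Sobolev estimate is a standard method in random matching (Ambrosio et al., 2019).

A quantizer may use each value as often as it likes. The new problem here is to use each prescribed value exactly once while controlling the operator norm.

### 1.3. Outline

Section 2 gives the setting, the theorems and the proof ideas. Section 3 contains the proofs. Section 4 discusses limitations and open questions, and Section 5 concludes.

## 2. Notations and main results

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th column of a matrix $S$ is $S_{\cdot j}$. The law $\mathcal N(0,s^2)$ is denoted by $\gamma_s$ and its density by $\varphi_s$. We put $\gamma=\gamma_1$ and $\varphi=\varphi_1$, and $\Phi$ is the distribution function of $\gamma$. The letter $C$ denotes absolute constants that may change from line to line.

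### 2.1. Network architecture

Let $\mathbf 1$ be the all-ones vector and $P=I-\mathbf 1\mathbf 1^\top/d$. For a fixed $\tau>0$, layer normalization is

$$\mathrm{LN}(x)=\frac{Px}{\sqrt{\|Px\|^2/d+\tau^2}},\qquad x\in\mathbb R^d .$$

It acts columnwise on matrices, with one column per token. The weights are $W=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d\times n_\ell}$. On an input $\xi$, the network starts from $X^0=0$ and computes

$$X^t=X^{t-1}+W_{o(t)}\,F_t\Big(\xi,\big(W_\ell^\top\mathrm{LN}(X^{t-1})\big)_{\ell\in\mathcal K_t}\Big),\quad t=1,\dots,D,\qquad f_W(\xi)=W_L^\top\mathrm{LN}(X^D).\tag{1}$$

The indices $o(t)$, the index sets $\mathcal K_t$ and the maps $F_t$ are fixed and arbitrary. Thus Eq. (1) covers embeddings, multi-head attention, ordinary and gated feed-forward blocks, and tied weights.

The learned normalization gains of a target can be absorbed into the matrices that follow them. Biases inside a block, if present, count as part of $F_t$. A thin matrix, such as a scalar readout, can be appended to another matrix as extra columns.

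Throughout,

$$N=d\sum_\ell n_\ell,\qquad \Lambda=\log N,\qquad m=\min\{d,n_1,\dots,n_L\},\qquad d\ge8 .$$

### 2.2. Permutations and symmetries

**Definition 2.1.** A *rearrangement* of a matrix is a matrix of the same shape with the same multiset of entries. We call $W$ a rearrangement of $W^0$ if each $W_\ell$ is a rearrangement of $W_\ell^0$.

Let $\mathcal G=\{R\in SO(d):R\mathbf 1=\mathbf 1\}$. This group is a copy of $SO(d-1)$, and its elements commute with $P$.

**Lemma 2.1.** *Suppose that $R\in\mathcal G$ and $\|PW_\ell-RPT_\ell\|\le\varepsilon_\ell$ for all $\ell$. Then there are matrices $E_\ell$ with $\|E_\ell\|\le\varepsilon_\ell$ such that $f_W(\xi)=f_{T+E}(\xi)$ for every input $\xi$.*

*Proof.* Since $\mathrm{LN}=\mathrm{LN}\circ P=P\circ\mathrm{LN}$, the function $f_W$ depends only on the matrices $PW_\ell$. Also $\mathrm{LN}(Rx)=R\,\mathrm{LN}(x)$. By induction on $t$, multiplying all weight matrices by $R$ multiplies each $X^t$ by $R$ and leaves the output unchanged. Now take $E_\ell=R^\top PW_\ell-PT_\ell$, so that $PW_\ell=RP(T_\ell+E_\ell)$. ∎

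### 2.3. Weight configuration and main theorems

We first let the entries of $W^0$ be independent with law $\mathcal N(0,1/d)$. The initial columns, or neuron vectors, then have length close to $1$.

**Theorem 2.1 (Approximation at the same size).** *Assume $m\ge C\Lambda^6$. With probability at least $1-1/N$, the initialization $W^0$ has the following property. For every target $T$ of the same shape whose columns have length at most $1$, there are a rearrangement $W$ of $W^0$ and $R\in\mathcal G$ such that*

$$\|PW_\ell-RPT_\ell\|\le\varepsilon_\ell:=\frac{C\Lambda^2}{m^{1/3}}\Big(1+\sqrt{n_\ell/d}+\|T_\ell\|\Big),\qquad \ell=1,\dots,L.\tag{2}$$

*In particular, $f_W=f_{T+E}$ with $\|E_\ell\|\le\varepsilon_\ell$.*

The theorem covers all targets with $\|T_\ell\|\le1$. The depth enters Eq. (2) only through $\Lambda$.

Suppose that one scalar gain per matrix is allowed, like the output scale in Cai et al. (2025). Then we may apply the theorem to $T_\ell/\|T_\ell\|$, using gain zero when $T_\ell=0$. Every target is then reached, with relative error at most $C\Lambda^2m^{-1/3}(1+\sqrt{n_\ell/d})$ in each matrix.

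To state a bound on outputs, call the network a *standard Transformer* if it has the following form.

- The first block embeds a sequence of input vectors of length at most $\sqrt d$.
- Each later block applies either a fixed Lipschitz activation componentwise, or softmax attention with any mask and with logits $\langle q,k\rangle/d_{\rm head}$.
- The shapes satisfy $d/\kappa\le n_\ell\le\kappa d$.

Put $|X|=\max_j\|X_{\cdot j}\|/\sqrt d$. Up to the constant $\kappa$, this is the largest root-mean-square size of a token.

**Corollary 2.1 (Uniform approximation).** *Fix the depth, the number of heads, the activation, and the constants $\tau,\kappa,K$. For large $d$, the following holds with probability at least $1-1/N$. For every standard Transformer $T$ with columns of length at most $1$ and $\|T_\ell\|\le K$, there is a rearrangement $W$ of $W^0$ with*

$$\sup_\xi|f_W(\xi)-f_T(\xi)|\le C'd^{-1/3}\log^2d .$$

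*The supremum is over input sequences of all lengths, and $C'$ depends only on the fixed quantities.*

**Remark 1.** The UAP is inherited from free training as a special case. Take any standard Transformer and replace each $T_\ell$ by $T_\ell\otimes(\mathbf 1_k\mathbf 1_k^\top/k)$. The new network computes the same function, with each input and output coordinate repeated $k$ times. Its operator norms are unchanged and its column lengths are divided by $\sqrt k$. Hence Corollary 2.1 applies for large $k$, with no tuned scalar.

**Theorem 2.2 (The exponent is sharp).** *There is an absolute constant $c_0>0$ with the following property. Let $W^0$ be $d\times d$, and put $\varepsilon_d=c_0d^{-1/3}(\log d)^{-1/2}$. With probability tending to $1$, we have*

$$\|PW-RPT\|\ge\varepsilon_d$$

*for every rearrangement $W$ of $W^0$, every $R\in\mathcal G$, and every $T$ whose columns have length at most $\varepsilon_d$.*

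These targets include the norm-one matrices $u\mathbf 1^\top/\sqrt d$, where $u\perp\mathbf 1$ is a unit vector.

RMS normalization is obtained by omitting $P$ from LN. It has the rotation symmetry but no shift symmetry. One gain per neuron can take the place of the shift.

**Theorem 2.3 (RMS normalization).** *Assume $d\ge C\Lambda^6$. With probability at least $1-1/N$, the following holds for every $T$ with columns of length at most $1$. There are a rearrangement $W$ of $W^0$, diagonal matrices $\Gamma_\ell$ with diagonal entries in $(0,1]$, and $R\in SO(d)$ such that*

$$\|W_\ell\Gamma_\ell-RT_\ell\|\le C\sqrt\Lambda\,d^{-1/5}\Big(1+\sqrt{n_\ell/d}+\|T_\ell\|\Big).$$

*Hence the RMS-normalized network with weights $W_\ell\Gamma_\ell$ equals the one with weights $T_\ell+E_\ell$, where $\|E_\ell\|$ obeys the same bound.*

Finally, we return to LN and consider general initializations. We use square matrices here, since wider matrices can be cut into square blocks.

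**Definition 2.2.** A probability law $\mu$ on $\mathbb R$ is *compatible* if, for every $\varepsilon\in(0,1)$ and $L\ge1$, there are deterministic scales $s=s_d>0$ with the following property. Draw $L$ independent pools, each of $\lfloor(1+\varepsilon)d^2\rfloor$ independent samples from $\mu$. With probability tending to $1$ as $d\to\infty$, for all $T_1,\dots,T_L\in\mathbb R^{d\times d}$ of norm at most $1$, one can choose $R\in\mathcal G$ and fill each $W_\ell$ from the $\ell$-th pool, using no sample twice, so that

$$\Big\|\frac{PW_\ell}{s\sqrt d}-RPT_\ell\Big\|\le\varepsilon,\qquad \ell=1,\dots,L.$$

For $h>0$ and $u\in\mathbb R$, define the cells $I_a=[u+ah,\,u+(a+1)h)$ for $a\in\mathbb Z$. The variation of the corresponding histogram is

$$v_{h,u}(\mu)=\sum_{a\in\mathbb Z}|\mu(I_{a+1})-\mu(I_a)| .$$

**Theorem 2.4 (Characterization of initializations).** *A law $\mu$ is compatible if and only if $\inf_{h,u}v_{h,u}(\mu)=0$. In that case $s$ can be chosen to depend only on $\mu$ and $\varepsilon$.*

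No symmetry or moment assumption is made. The criterion is easy to apply.

- If $\mu$ has a density $f$, then $v_{h,u}\le\|f(\cdot+h)-f\|_{L^1}\to0$ as $h\to0$, so $\mu$ is compatible. This includes the uniform, normal and truncated normal laws.
- If $\mu$ has an atom of mass $p$, then $v_{h,u}\ge2p$, so $\mu$ is not compatible.
- Some singular laws are compatible. Take independent fair binary digits, except that the digits in positions $2,4,8,\dots$ are zero. Just before each forced digit, the dyadic histogram is constant on longer and longer runs of cells.

### 2.4. Proof ideas

Multiply all weights by $\sqrt d$, so that the initial histogram is close to $\gamma$. The construction has three steps.

1. **Rotate.** One random rotation makes the entries of the $j$-th target column look like $\mathcal N(0,s_j^2)$, where $s_j\le1$ is essentially its length.
2. **Shift.** Add a constant $g_j$ to that column. Layer normalization does not see it. We choose the shifts so that the mixture of the laws $\mathcal N(g_j,s_j^2)$ lies almost below $\gamma$ pointwise.
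3. **Scatter and sort.** Spread the unused part of $\gamma$ over a few random positions, where it acts as noise of small operator norm. Then replace the entries by the initial weights of equal rank.

Step 2 needs high accuracy. Sorting is controlled in the Frobenius norm, so the two histograms must agree to $o(d^{-1/2})$ in Wasserstein distance. Independent random shifts leave an error of order $d^{-1/2}$. We therefore choose the shifts jointly, by the Shapley–Folkman lemma.

## 3. Same-size approximation by permutation-trained networks

For an array $Y$ with $k$ entries, let $\operatorname{hist}Y$ be their empirical law, and put

$$\omega(Y)=\sqrt k\;\mathcal W_2(\operatorname{hist}Y,\gamma),$$

where $\mathcal W_2$ is the quadratic Wasserstein distance. The function $\omega$ is $1$-Lipschitz for $\|\cdot\|_F$. Sorting is an optimal coupling on the line. Hence every $V^0$ of the same shape as $Y$ has a rearrangement $V$ with

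$$\|V-Y\|_F\le\omega(V^0)+\omega(Y).\tag{3}$$

We use the following published results.

- **(T1)** For a Haar-distributed $R\in SO(p)$ with $p\ge3$, we have $\operatorname{Var}f(R)\le(C/p)\,\mathbb E\|\nabla f\|_F^2$. If $f$ is $\lambda$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(f-\mathbb Ef>t)\le e^{-pt^2/(C\lambda^2)}$ (Meckes, 2019, Ch. 5). For a $\lambda$-Lipschitz function of a standard Gaussian vector, the tail bound is $e^{-t^2/(2\lambda^2)}$.
- **(T2)** A law $\alpha$ with distribution function $F$ satisfies $\mathcal W_2(\alpha,\gamma)^2\le4\int(F-\Phi)^2/\varphi$ (Peyre, 2018). An array $Z$ of $k\ge2$ independent standard Gaussians satisfies $\mathbb E\,\omega(Z)^2\le C\log k$ (Bobkov and Ledoux, 2019).
- **(T3)** Let a $d\times n$ matrix have independent centered entries, bounded by $a$ and of variance at most $v$. Its expected norm is at most $C\sqrt{v(d+n)\log(d+n)}+Ca\log(d+n)$ (the matrix Bernstein inequality; Tropp, 2015).
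- **(T4)** For sets $K_j\subset\mathbb R^M$, every point of $\sum_j\operatorname{conv}K_j$ is a sum of points $x_j\in\operatorname{conv}K_j$ with $x_j\in K_j$ for all but at most $M$ indices (the Shapley–Folkman lemma; Starr, 1969).

By (T1), (T2) and a union bound, with probability at least $1-1/N$,

$$\omega(\sqrt d\,W_\ell^0)\le C\sqrt\Lambda\qquad\text{for all }\ell.\tag{4}$$

This is the only property of the initialization used in Theorems 2.1 and 2.3. It does not involve the target.

Set $b=\sqrt{2\Lambda}$ and $B=3b$. A standard Gaussian $z$ satisfies $\mathbb P(|z|>tb)\le N^{-t^2}$, and $\varphi(B)=N^{-9}/\sqrt{2\pi}$.

### 3.1. Rotating the columns

Let $R$ be Haar-distributed on $\mathcal G$ or on $SO(d)$. Let $S$ be a $d\times n$ matrix, with $PS=S$ in the first case. Put $\sigma_j=\|S_{\cdot j}\|/\sqrt{d-4}$.

**Lemma 3.1.** *The law of $(RS)_{ij}$ is symmetric and is at most $(1+3/d)\,\gamma_{\sigma_j}$ as a measure.*

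*Proof.* A coordinate $U$ of a uniform unit vector in $\mathbb R^p$ has density

$$\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}(1-u^2)_+^{(p-3)/2}\le\sqrt{\frac{p-1}{2\pi}}\;e^{-(p-3)u^2/2}.$$

For $SO(d)$, the entry has the law of $\|S_{\cdot j}\|U$ with $p=d$. For $\mathcal G$, it has the law of $\|S_{\cdot j}\|\sqrt{1-1/d}\;U$ with $p=d-1$. In both cases the factor multiplying $\|S_{\cdot j}\|$ has density at most $\sqrt{(d-1)/(2\pi)}\,e^{-(d-4)u^2/2}$. Finally, $\sqrt{(d-1)/(d-4)}\le1+3/d$ for $d\ge8$. ∎

### 3.2. The construction of the shifts

**Lemma 3.2.** *Let $n\le N$, $\eta\in[1/N,1]$ and $s_1,\dots,s_n\in[\eta,1]$. There are $g_1,\dots,g_n\in[-b,b]$ such that*

$$\sum_{j=1}^n\varphi_{s_j}(x-g_j)\le\Big(n+\frac{C\Lambda^{5/2}}{\eta}\Big)\varphi(x)\qquad\text{for }|x|\le B .$$

*Proof.* **a) A fractional solution.** Put $f_{j,z}(x)=\varphi_{s_j}\big(x-\sqrt{1-s_j^2}\,z\big)$. Averaging over $z\sim\gamma$ gives exactly $\varphi(x)$. Let $\nu$ be $\gamma$ conditioned on $[-b,b]$. Then

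$$\sum_j\int f_{j,z}\,d\nu(z)\le\frac{n}{1-1/N}\,\varphi\le(n+1)\varphi .$$

**b) Round all but a few columns.** Call the points of $\eta\mathbb Z\cap[-B-\eta,B+\eta]$ nodes, and put $p=\lceil20\Lambda\rceil$. Let $v_j(z)\in\mathbb R^M$ list the derivatives of $f_{j,z}$ of orders $0,\dots,p-1$ at all nodes. Here $M\le C\Lambda^{3/2}/\eta$.

Apply (T4) to the compact sets $K_j=v_j([-b,b])$ and the point $\sum_j\int v_j\,d\nu$. We obtain probability measures $\nu_j$ on $[-b,b]$ that are point masses $\delta_{z_j}$ outside a set $\mathcal F$ of at most $M$ indices. Moreover,

$$Q=\sum_j\int f_{j,z}\,d(\nu_j-\nu)(z)$$

vanishes to order at least $p$ at each node.

The function $Q$ is entire. Since $|\varphi_s(x+iy)|\le e^{y^2/(2s^2)}/(s\sqrt{2\pi})$, we have $|Q|\le2n/\eta$ on the strip $|y|\le\eta$. Each $x\in[-B,B]$ is within $\eta/2$ of a node. The Schwarz lemma on the disc of radius $\eta$ around that node gives

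$$|Q(x)|\le2^{-p}\cdot2n/\eta\le2N^{-11}\le\varphi(x).$$

For $j\notin\mathcal F$ set $g_j=\sqrt{1-s_j^2}\,z_j$. The terms $\int f_{j,z}\,d\nu_j$ with $j\in\mathcal F$ are nonnegative, so

$$\sum_{j\notin\mathcal F}\varphi_{s_j}(x-g_j)\le(n+2)\varphi(x)\qquad\text{for }|x|\le B.$$

**c) Place the remaining columns.** If $j\in\mathcal F$ and $s_j\ge1/2$, set $g_j=0$. Such a column contributes at most $2\varphi(x)$.

Give the other columns of $\mathcal F$ distinct shifts in $\{1/M,2/M,\dots,1\}$. Since $\varphi_{s_j}(y)\le\min\{1/\eta,1/|y|\}$, their total contribution is at most $2/\eta+2M(1+\log M)$. For $|x|\le2$ this is at most $C\Lambda^{5/2}\varphi(x)/\eta$.

For $|x|\ge2$ we have $|x-g_j|\ge|x|/2\ge1$. The function $s\mapsto\varphi_s(y)$ increases for $s\le|y|$. Hence each of these columns contributes at most $\varphi_{1/2}(x/2)=2\varphi(x)$. Adding the contributions proves the lemma. ∎

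### 3.3. Absorbing the unused weights

The next lemma turns pointwise domination of densities into an exact rearrangement.

**Lemma 3.3.** *Let $R,S,\sigma_j$ be as in Section 3.1, with $dn\le N$. Let $g\in[-b,b]^n$ and $\theta\in[1/N,1/2]$, and let $\eta_j\ge\eta>0$ satisfy $\sigma_j^2+\eta_j^2\le1$. Put $A=RS+\mathbf 1g^\top$ and*

$$q(x)=\frac1{dn}\sum_{i,j}\mathbb E\,\varphi_{\eta_j}(x-A_{ij}).$$

*Assume that $(1-\theta)q\le\varphi$ on $[-B,B]$. Let $V^0\in\mathbb R^{d\times n}$ satisfy $\omega(V^0)\le C\sqrt\Lambda$. Then, with probability at least $1-2N^{-2}$ over $R$, the matrix $V^0$ has a rearrangement*

$$V=(1-\theta)A+\beta\,\mathbf 1\mathbf 1^\top+Z'\operatorname{diag}(\eta_j)+E',\tag{5}$$

*where $\beta\in\mathbb R$, with $\beta=0$ if $g=0$, and*

$$\|Z'\|\le C(\sqrt d+\sqrt n),\qquad \|E'\|\le C\Big(\Lambda\sqrt\theta\,(\sqrt d+\sqrt n)+\Lambda^{3/2}+\frac{\sqrt\Lambda\,\|S\|}{\sqrt{d\eta}}\Big).$$

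*Proof.* Write $k=dn$ and $I=[-B,B]$.

**a) Scatter the unused mass.** By Lemma 3.1, $q$ has mass at most $2N^{-4}$ outside $I$. Therefore

$$\theta'=\int_I\big(\varphi-(1-\theta)q\big)$$

satisfies $|\theta'-\theta|\le2N^{-4}$. Define the probability density $r=(\varphi-(1-\theta)q)/\theta'$ on $I$.

Take $Z_{ij}\sim\gamma$, $U_{ij}\sim r$ and $\chi_{ij}\sim\mathrm{Bernoulli}(\theta)$, independent of each other and of $R$. Set

$$Y_{ij}=(1-\chi_{ij})(A_{ij}+\eta_jZ_{ij})+\chi_{ij}U_{ij}.$$

On $I$, the average density of the entries of $Y$ is $\varphi+(\theta-\theta')r$. This differs from $\varphi$ by at most $4N^{-3}\varphi$.

**b) Estimate the fluctuation of the histogram.** For $0\le x\le B$, let

$$H(x)=k^{-1}\#\{(i,j):x<Y_{ij}\le B\}.$$

We have $1-\Phi(x)\le C\varphi(x)$ and $1-\Phi(B)\le\varphi(B)\le\varphi(x)$. Part a) thus gives

$$\mathbb EH(x)\le C\varphi(x),\qquad\frac{\big(\mathbb EH(x)-(1-\Phi(x))\big)^2}{\varphi(x)}\le CN^{-6}.\tag{6}$$

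Given $R$, the entries of $Y$ are independent. Hence

$$\mathbb E\operatorname{Var}(H(x)\mid R)\le\mathbb EH(x)/k\le C\varphi(x)/k.\tag{7}$$

The derivative of $\mathbb E[H(x)\mid R]$ with respect to $A_{ij}$ is

$$G_{ij}=\frac{1-\theta}{k}\big(\varphi_{\eta_j}(x-A_{ij})-\varphi_{\eta_j}(B-A_{ij})\big).$$

Since $0\le\varphi_{\eta_j}\le1/\eta$,

$$\mathbb E\|G\|_F^2\le\frac{(1-\theta)\big(q(x)+q(B)\big)}{k\eta}\le\frac{2\varphi(x)}{k\eta}.$$

The gradient with respect to $R$ has norm at most $\|GS^\top\|_F\le\|G\|_F\|S\|$. By (T1),

$$\operatorname{Var}\mathbb E[H(x)\mid R]\le\frac{C\|S\|^2}{d}\cdot\frac{\varphi(x)}{k\eta}.\tag{8}$$

The same three estimates hold for the lower tails when $-B\le x\le0$.

Let $\mathcal E$ be the event that all entries of $Y$ lie in $I$. Then $\mathbb P(\mathcal E^c)\le2N^{-3}$. On $\mathcal E$, the function $H$ is the upper tail of $\operatorname{hist}Y$, and the integral in (T2) over $|x|>B$ is at most $CN^{-9}$. Integrating Eqs. (6)–(8) over $I$ gives

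$$\mathbb E\big[\omega(Y)^2\,1_{\mathcal E}\big]\le CB\Big(1+\frac{\|S\|^2}{d\eta}\Big).$$

Also $\mathbb E\,\omega(Y)^2\le2k+2\,\mathbb E\|Y\|_F^2\le CN\Lambda$. By Cauchy–Schwarz, $\mathbb E[\omega(Y)1_{\mathcal E^c}]\le C$.

**c) Fix the rotation.** The density $r$ does not depend on $R$. Hence $R\mapsto\mathbb E[\omega(Y)\mid R]$ is $\|S\|$-Lipschitz. By part b), (T1) and Lemma 3.1, with probability at least $1-2N^{-2}$,

$$\mathbb E[\omega(Y)\mid R]\le C\sqrt\Lambda\Big(1+\frac{\|S\|}{\sqrt{d\eta}}\Big)\qquad\text{and}\qquad\max_{i,j}|A_{ij}|\le B.\tag{9}$$

Fix such an $R$.

**d) Bound the noise and sort.** Let $\beta=\theta\int x\,r(x)\,dx$. If $g=0$, then $q$ and $r$ are even, so $\beta=0$. Put $Z'_{ij}=(1-\chi_{ij})Z_{ij}$, and define $Y^\circ$ by

$$Y=(1-\theta)A+\beta\,\mathbf 1\mathbf 1^\top+Z'\operatorname{diag}(\eta_j)+Y^\circ .$$

The entries of $Y^\circ$ are the centered versions of $\chi_{ij}(U_{ij}-A_{ij})$. They are independent, bounded by $4B$, and of variance at most $4B^2\theta$. By (T3),

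$$\mathbb E\|Y^\circ\|\le C\Lambda\sqrt\theta\,(\sqrt d+\sqrt n)+C\Lambda^{3/2}.$$

The matrix $Z'$ is a conditional expectation of $Z$, so $\mathbb E\|Z'\|\le\mathbb E\|Z\|\le\sqrt d+\sqrt n$.

By Markov's inequality, there is an outcome in which $\|Y^\circ\|$, $\|Z'\|$ and $\omega(Y)$ are each at most four times their expectation. For this outcome take $V$ from Eq. (3), and set $E'=Y^\circ+(V-Y)$. ∎

### 3.4. Proof of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* Work on the event in Eq. (4), and fix $T$. Choose

$$\eta=\Lambda m^{-1/3},\qquad\theta=C_1\Lambda^{3/2}m^{-2/3},$$

where $C_1$ is a large absolute constant. The assumption on $m$ ensures that $8/d\le\eta\le1/2$ and $1/N\le\theta\le1/2$.

For each $\ell$, put $n=n_\ell$, $S=(1-\eta)\sqrt d\,PT_\ell$ and $\eta_j=\eta$. Then

$$\eta^2\le s_j^2:=\sigma_j^2+\eta^2\le(1-\eta)^2(1+8/d)+\eta^2\le1 .$$

Take $g$ from Lemma 3.2. Together with Lemma 3.1, it gives

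$$q\le\Big(1+\frac3d\Big)\Big(1+\frac{C\Lambda^{5/2}}{\eta n}\Big)\varphi\le(1+\theta)\varphi\qquad\text{on }[-B,B].$$

Thus Lemma 3.3 applies. Since $2LN^{-2}<1$, a single $R\in\mathcal G$ works for all $\ell$.

Set $W_\ell=V/\sqrt d$. The projection $P$ annihilates both $\mathbf 1g^\top$ and $\beta\mathbf 1\mathbf 1^\top$ in Eq. (5). Therefore

$$\|PW_\ell-RPT_\ell\|\le(\theta+\eta)\|T_\ell\|+C(\eta+\Lambda\sqrt\theta)\Big(1+\sqrt{\frac nd}\Big)+\frac{C\Lambda^{3/2}}{\sqrt d}+\frac{C\sqrt\Lambda\,\|T_\ell\|}{\sqrt{d\eta}}.$$

Here $\Lambda\sqrt\theta\le C\Lambda^{7/4}m^{-1/3}$ and $\sqrt{\Lambda/(d\eta)}\le m^{-1/3}$. This proves Eq. (2), and Lemma 2.1 gives the last assertion. ∎

*Proof of Corollary 2.1.* By Theorem 2.1, $f_W=f_{T+E}$ with $\|E_\ell\|\le\varepsilon:=C'd^{-1/3}\log^2d\le1$.

In the norm $|\cdot|$, the map LN is bounded by $1$ and is $1/\tau$-Lipschitz. In both networks, every argument $W_\ell^\top\mathrm{LN}(X)$ of a map $F_t$ therefore has norm at most $K+1$. On this set $F_t$ is bounded and Lipschitz, with constants independent of $d$ and of the sequence length. This is clear for activations. For attention, the logits are Lipschitz into $\ell^\infty$, softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, and each head returns a convex combination of its values.

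Let $e_t$ be the distance in $|\cdot|$ between the states of the networks $T$ and $T+E$ after block $t$. Then $e_0=0$ and $e_t\le C'(e_{t-1}+\varepsilon)$. The outputs differ by at most $C'(e_D+\varepsilon)$, which proves the claim. ∎

### 3.5. Sharpness of the approximation rate

*Proof of Theorem 2.2.* Put $\varepsilon=2\varepsilon_d$, and multiply the initial weights by $\sqrt d$. It suffices to show that every rearrangement $V$ has a column with $\|PV_{\cdot j}\|>\varepsilon\sqrt d$.

Define $x_0>0$ by $\varphi(x_0)=1/(64d\varepsilon)$, and put $x_1=x_0+2\varepsilon$. For large $d$ we have $1\le x_0\le\sqrt{2\log d}$. The following two events have probability tending to $1$.

First, every interval of length $4\varepsilon$ in $[x_0,\infty)$ contains fewer than $d/2$ weights. Indeed, each interval in a grid of mesh $4\varepsilon$ starting at $x_0$ has expected count at most $d/16$. By Chernoff's bound and a union bound, all the grid intervals that start below $d$ contain fewer than $d/4$ weights, and no weight exceeds $d$.

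Second, $[x_1+1/x_0,\,x_1+2/x_0]$ contains at least $d^2\varphi(x_0)/(Cx_0)$ weights. Indeed, $\varphi\ge\varphi(x_0)/C$ on this interval, and the expected count tends to infinity. Consequently

$$\sum_{i,j}(V_{ij}-x_1)_+^2\ge\frac{d}{C\varepsilon(\log d)^{3/2}}.\tag{10}$$

Suppose that $\|PV_{\cdot j}\|\le\varepsilon\sqrt d$ for all $j$. By Chebyshev's inequality, at least $3d/4$ entries of each column lie within $2\varepsilon$ of the column mean. The first event then forces every column mean to be at most $x_1$. So the left side of Eq. (10) is at most $\|PV\|_F^2\le d^2\varepsilon^2$. This gives

$$\varepsilon^3\ge\frac1{Cd(\log d)^{3/2}},$$

which is false when $c_0$ is small enough. ∎

### 3.6. Proof of Theorem 2.3

*Proof.* Work on the event in Eq. (4), and put $\eta=d^{-1/5}$. For each $\ell$, define

$$S^0=(1-\eta)\sqrt d\,T_\ell,\qquad s_j^2=\frac{\|S^0_{\cdot j}\|^2}{d-4}+\eta^2\in[\eta^2,1],\qquad\Gamma_\ell=\operatorname{diag}(s_j).$$

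We apply Lemma 3.3 on $SO(d)$ with

$$S=S^0\Gamma_\ell^{-1},\qquad g=0,\qquad\eta_j=\eta/s_j,\qquad\theta=3/d .$$

Here $\sigma_j^2+\eta_j^2=1$, so Lemma 3.1 gives $q\le(1+3/d)\varphi$, as required. Again one $R$ works for all $\ell$.

Put $W_\ell=V/\sqrt d$. Multiplying Eq. (5) on the right by $\Gamma_\ell/\sqrt d$ gives

$$W_\ell\Gamma_\ell=(1-\theta)(1-\eta)RT_\ell+\frac{\eta Z'+E'\Gamma_\ell}{\sqrt d}.$$

The bound follows from $\|S\|\le\sqrt d\,\|T_\ell\|/\eta$, from $\eta^{-3/2}d^{-1/2}=d^{-1/5}$, and from $\Lambda^{3/2}d^{-1/2}\le d^{-1/4}$. The last assertion follows from rotation invariance, as in Lemma 2.1. ∎

### 3.7. Proof of Theorem 2.4

A general law may have bounded support, while the entries of a rotated column have nearly Gaussian tails. We first show that these tails can be removed at a small cost in operator norm.

**Lemma 3.4.** *For every $\varepsilon>0$ there is $c=c(\varepsilon)$ with the following property. Let $T\in\mathbb R^{d\times d}$ satisfy $\|T\|\le1$, let $R$ be Haar-distributed on $\mathcal G$, and put $X=\sqrt d\,RPT$. Let $\bar X$ be the entrywise clipping of $X$ to $[-c,c]$. Then $\mathbb P(\|X-\bar X\|>\varepsilon\sqrt d)\to0$ as $d\to\infty$, uniformly in $T$.*

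*Proof.* For $u,v$ in the unit ball, put $f_{u,v}(R)=u^\top(X-\bar X)v$. This function has mean zero by symmetry, and it is $\sqrt d$-Lipschitz.

Fix $M\ge2$, and call a vector *flat* if its coordinates are at most $M/\sqrt d$ in absolute value. Along the line segment between two rotations we have $\|X\|\le\sqrt d$. So each row and each column of $X$ has at most $d/c^2$ entries of size at least $c$. If $u$ or $v$ is flat, it follows that

$$\sum_{i,j}u_i^2v_j^2\,1_{\{|X_{ij}|\ge c\}}\le M^2/c^2.$$

In that case $f_{u,v}$ is $(M\sqrt d/c)$-Lipschitz.

The norm $\|X-\bar X\|$ is at most twice the maximum of $f_{u,v}$ over pairs from a $1/4$-net of the unit sphere. There are at most $81^d$ such pairs. Split $u=u'+u''$ and $v=v'+v''$, where $u',v'$ retain the coordinates of size at most $M/\sqrt d$. Then

$$f_{u,v}=f_{u',v}+f_{u'',v'}+f_{u'',v''}.$$

By (T1) and a union bound, with probability tending to $1$ the first two terms are at most $CM\sqrt d/c$ for all pairs.

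The vectors $u'',v''$ have at most $d/M^2$ nonzero coordinates. So the third term is at most the largest norm of a square submatrix of order $\lfloor d/M^2\rfloor$. Taking $1/4$-nets for all these submatrices requires at most $(9eM^2)^{2d/M^2}$ pairs. By (T1), with probability tending to $1$ the third term is at most $C\sqrt{d\log M}/M$.

Now choose $M$ large, and then $c$ large. ∎

*Proof of sufficiency in Theorem 2.4.* It is enough to obtain the error $C\varepsilon$, since we may run the argument with a smaller $\varepsilon$ on part of each pool. Take $c$ from Lemma 3.4, and put

$$J=\lceil8/\varepsilon\rceil,\qquad\delta=\varepsilon/16,\qquad k=\lceil c(J+1)/\varepsilon\rceil+J+1 .$$

**a) Find flat windows.** Write $p_a=\mu(I_a)$. Choose $h,u$ with $k(2k+1)\,v_{h,u}(\mu)\le\delta^2/2$. Then

$$\sum_a\sum_{|t|\le k}|p_{a+t}-p_a|\le\delta^2/2.$$

The cells whose inner sum exceeds $\delta p_a$ have total mass at most $\delta/2$. Hence there is a finite set $\mathcal A$ of cells of positive mass such that

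$$\sum_{a\in\mathcal A}p_a\ge1-\delta,\qquad p_{a+t}\ge(1-\delta)p_a\quad(a\in\mathcal A,\ |t|\le k).\tag{11}$$

Set $s=(J+1)h/\varepsilon$.

With probability tending to $1$, every cell $a$ within distance $k$ of $\mathcal A$ contains at least $(1+3\varepsilon/4)p_ad^2$ samples of each pool. This event does not involve the target, and we work on it.

Given the targets, fix an $R$ for which the bound of Lemma 3.4 holds for all $L$ matrices. We now treat one matrix. Let $\beta_a\in I_a$ be the mean of the samples of its pool that lie in $I_a$.

**b) Assign entries to cells without bias.** For each column $j$, independently choose $a_j\in\mathcal A$ with probabilities proportional to $p_a$. Put

$$y_{ij}=u+a_jh+s\bar X_{ij}.$$

This number lies in the cell $e=a_j+\lfloor s\bar X_{ij}/h\rfloor$. Independently for each entry, assign it to the cell $e+t$, where $t\in\{\pm1,\dots,\pm J\}$ has probability $(1+\lambda\operatorname{sign}t)/(2J)$.

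We choose $\lambda$ separately for each entry, so that $\beta_{e+t}$ has mean $y_{ij}$. For $\lambda=0$ this mean lies in $I_e$, hence within $h$ of $y_{ij}$. The mean is affine in $\lambda$, with slope

$$\frac1{2J}\sum_{t=1}^J(\beta_{e+t}-\beta_{e-t})\ge\frac1{2J}\sum_{t=1}^J(2t-1)h=\frac{Jh}2.$$

So a solution with $|\lambda|\le2/J$ exists.

**c) Check that no cell runs out.** The offset $e-a_j$ does not depend on $a_j$. Thus at most $2J$ values of $a_j$ can send a given entry to a given cell $a$, and all of them lie within $k$ of $a$. By Eq. (11), the entry is assigned to $a$ with probability at most

$$\frac{1+2/J}{(1-\delta)^2}\,p_a\le(1+\varepsilon/2)\,p_a .$$

The columns are independent, so the number of entries assigned to $a$ has variance at most $d^3$. Only finitely many cells are involved. By Chebyshev's inequality, with probability tending to $1$ every cell has enough samples. Fill $W$ by drawing uniformly without replacement inside each cell.

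**d) Bound the error.** Let $a(i,j)$ be the cell assigned to entry $(i,j)$, and write

$$W_{ij}-y_{ij}=\big(\beta_{a(i,j)}-y_{ij}\big)+\big(W_{ij}-\beta_{a(i,j)}\big).$$

Given the $a_j$, the first terms are independent, centered, and bounded by $(J+1)h=\varepsilon s$. Given the assignment, the second terms are centered and bounded by $h\le\varepsilon s$. They are also negatively associated, because they come from sampling without replacement (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative functions of distinct terms, all increasing or all decreasing, is at most the product of the expectations.

It follows that each of the two arrays $\zeta$ satisfies, conditionally,

$$\mathbb E\exp\Big(\sum c_{ij}\zeta_{ij}\Big)\le\exp\Big(C\varepsilon^2s^2\sum c_{ij}^2\Big)$$

for all real $c_{ij}$. For the first array this is Hoeffding's lemma. For the second, we first separate the positive and negative coefficients by Cauchy–Schwarz.

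A union bound over $1/4$-nets now gives $\|W-y\|\le C\varepsilon s\sqrt d$ with probability tending to $1$. Finally, $Py=sP\bar X$ and $PX=X$. Together with Lemma 3.4, this yields $\|PW/(s\sqrt d)-RPT\|\le C\varepsilon$. ∎

*Proof of necessity in Theorem 2.4.* Let $\mu$ be compatible. Fix $\varepsilon\in(0,1)$ and $L\ge3\varepsilon^{-2}\log(3/\varepsilon)$.

**a) Construct a target that looks Gaussian under every rotation.** Put

$$\Psi(X)=\Big(\sum_j\omega(X_{\cdot j})^2\Big)^{1/2}.$$

This function is $1$-Lipschitz for $\|\cdot\|_F$. Let $G=[G_1,\dots,G_L]$ be a standard Gaussian $d\times Ld$ matrix. For each fixed $R$, (T2) gives $\mathbb E\,\Psi(RG)^2\le CLd\log d$. By (T1), for large $d$,

$$\mathbb P\big(\Psi(RG)>2\varepsilon d\sqrt L\big)\le e^{-\varepsilon^2d^2L/2}.$$

The group $\mathcal G$ has an $\varepsilon$-net in operator norm with at most $(3/\varepsilon)^{d^2}$ points. Also, $\|G_\ell\|\le3\sqrt d$ for all $\ell$ with probability tending to $1$. By a union bound over the net, for large $d$ we can fix a matrix $G$ that satisfies these norm bounds and

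$$\Psi(RG)\le5\varepsilon d\sqrt L\qquad\text{for all }R\in\mathcal G.$$

Take $T_\ell=G_\ell/(3\sqrt d)$.

**b) Deduce that some pool is nearly a Gaussian convolution.** Let $R$ and $W$ be as in Definition 2.2. For some $\ell$ we have $\Psi(RG_\ell)\le5\varepsilon d$. For this $\ell$, there is a vector $g$ with

$$\big\|W_\ell-(s/3)RG_\ell-\mathbf 1g^\top\big\|_F\le\varepsilon sd .$$

Coupling column by column gives

$$\mathcal W_2\big(\operatorname{hist}W_\ell,\ (\operatorname{hist}g)*\gamma_{s/3}\big)\le\varepsilon s+5\varepsilon s/3\le3\varepsilon s.\tag{12}$$

**c) Pass to the histogram of $\mu$.** Put $h=\sqrt\varepsilon\,s$, and let $\bar v$ be the average of $v_{h,u}$ over $u\in[0,h)$. The functional $\bar v$ is convex and is at most $2$. A randomly shifted grid separates two points $x,x'$ with probability at most $|x-x'|/h$. Hence

$$|\bar v(\alpha)-\bar v(\alpha')|\le4\,\mathcal W_2(\alpha,\alpha')/h .$$

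Moreover, for every law $\nu$,

$$\bar v(\nu*\gamma_t)\le\|\varphi_t(\cdot+h)-\varphi_t\|_{L^1}\le h/t.$$

By Eq. (12), $\bar v(\operatorname{hist}W_\ell)\le15\sqrt\varepsilon$. The matrix $W_\ell$ uses all but a fraction $\varepsilon$ of its pool. So the empirical law $\hat\mu_\ell$ of that pool satisfies $\bar v(\hat\mu_\ell)\le17\sqrt\varepsilon$.

Thus $\min_\ell\bar v(\hat\mu_\ell)\le17\sqrt\varepsilon$ with probability tending to $1$. Changing one sample changes $\bar v(\hat\mu_\ell)$ by at most $4/d^2$. By the Efron–Stein inequality, these $L$ random variables concentrate at their common mean. Jensen's inequality then gives

$$\inf_{h,u}v_{h,u}(\mu)\le\bar v(\mu)\le\mathbb E\,\bar v(\hat\mu_1)\le17\sqrt\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, the infimum is zero. ∎

## 4. Discussion and future work

### 4.1. Scope of the results

Theorem 2.1 bounds a perturbation of the weights, and it holds for every architecture of the form (1). The effect on the output depends on the sensitivity of the target. Corollary 2.1 bounds this sensitivity for logits scaled by $1/d_{\rm head}$. With the scaling $1/\sqrt{d_{\rm head}}$, Eq. (2) still holds, but the sensitivity can grow with the width.

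Theorem 2.2 and the necessity part of Theorem 2.4 concern approximation modulo the symmetries of Lemma 2.1. They do not exclude a better approximation of a particular function by unrelated weights. All estimates are asymptotic, and we report no experiments at practical widths.

### 4.2. What the weight values encode

The initialization enters Theorem 2.1 only through Eq. (4). Equally spaced Gaussian quantiles satisfy this condition, because they minimize $\omega$. So all targets of a given shape can be approximately written with one fixed list of numbers. In this sense the locations of the weights can carry all of the learned information, which is a rigorous form of the hypothesis of Qiu and Suda (2020).

### 4.3. The algorithmic implementation

Our construction converts a known target into a permutation in a single step. It does not learn the target from data. Its final operation is rank matching, as in the LaPerm algorithm of Qiu and Suda, but over a whole matrix rather than within each neuron. It would be useful to know whether rotating and shifting before each sorting step improves LaPerm. It is also open whether permutations within each neuron can give a comparable theorem.

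## 5. Conclusion

For wide Transformers, freezing the weight values costs asymptotically nothing in the operator norm of each layer. One Gaussian initialization can be rearranged into every target of the same size and scale, with the sharp error exponent $1/3$ modulo the symmetries of layer normalization. With an arbitrarily small surplus of weights, the corresponding property holds exactly for those laws that have histograms of arbitrarily small variation.

## References

Ambrosio, L., Stra, F., Trevisan, D., 2019. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173, 433–477.

Ashkboos, S., Croci, M.L., Gennari do Nascimento, M., Hoefler, T., Hensman, J., 2024a. SliceGPT: Compress large language models by deleting rows and columns. *ICLR*. arXiv:2401.15024.

Ashkboos, S., et al., 2024b. QuaRot: Outlier-free 4-bit inference in rotated LLMs. *NeurIPS*.

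Bobkov, S., Ledoux, M., 2019. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society* 261, no. 1259.

Cai, Y., Chen, G., Qiao, Z., 2025. Neural networks trained by weight permutation are universal approximators. *Neural Networks* 187, 107277. arXiv:2407.01033.

Chee, J., Cai, Y., Kuleshov, V., De Sa, C., 2023. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*.

Diaconis, P., Freedman, D., 1984. Asymptotics of graphical projection pursuit. *Annals of Statistics* 12, 793–815.

Diaconis, P., Freedman, D., 1987. A dozen de Finetti-style results in search of a theory. *Annales de l'I.H.P. Probabilités et Statistiques* 23, 397–423.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

Kosuge, A., Hamada, M., Kuroda, T., 2021. A 16 nJ/classification FPGA-based wired-logic DNN accelerator using fixed-weight non-linear neural net. *IEEE Journal on Emerging and Selected Topics in Circuits and Systems* 11, 751–761.

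Liu, J., Andoni, A., Hsu, D., 2026. Fixed universal transformers. arXiv:2605.31423.

Meckes, E.S., 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., Papailiopoulos, D., 2020. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*. arXiv:2006.07990.

Peyre, R., 2018. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations* 24, 1489–1501.

Qiu, Y., Suda, R., 2020. Train-by-reconnect: Decoupling locations of weights from their values. *NeurIPS* 33, 20952–20964.

Starr, R.M., 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 25–38.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 1–230.

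Zhong, W., Sorscher, B., Lee, D.D., Sompolinsky, H., 2022. A theory of learning with constrained weight-distribution. arXiv:2206.08933.
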